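# Consistent Sampling with Several Devices: Pairs Decide Whether a Common Reconstruction Subspace Exists

Claude

*Autonomous unpublished manuscript*

***Abstract*—In under-determined consistent sampling, the reconstruction is fixed by choosing a complement L of the signals that the device cannot see. We ask when one L can serve m devices, each of which may take infinitely many samples. For finitely many devices on a complex Hilbert space, we prove that a common L exists if and only if every two of them have one. Equivalently, finitely many closed subspaces have a common complement as soon as every two do. The result is quantitative. If every pair can be served with noise gain at most κ, relative to the minimum variance reconstructions, then the optimal gain for all m devices is at most (5m)¹¹κ. The linear dependence on κ is optimal, and a factor of order √m is unavoidable. For separable spaces, we give an explicit criterion in terms of essential norms and Fredholm indices. For noise of finite rank, we determine when a common L attains the minimum variance for every device. We also show that the pairwise criterion fails for countable families.**

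## I. Introduction

Shannon's theorem ties the reconstruction functions to the sampler. Consistent sampling removes this tie and asks only that the reconstruction reproduce the measurements. Unser and Aldroubi [1] identified the consistent reconstruction as an oblique projection, and Eldar [2] treated redundant samples.

If some signals in the reconstruction space produce zero samples, consistency leaves a choice: one must select a complement L of these invisible signals. Hirabayashi and Unser [3] selected L from prior information, and Dvorkind and Eldar [4] used a minimax criterion. Hirabayashi [5] considered noisy samples and characterized the subspaces L of minimum variance.

All of these choices depend on the sampling device. However, the motivating example of [5] is an audio player, and one player must reproduce recordings from many recorders. This leads us to ask when one L can serve several devices, and how much variance this costs.

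Mathematically, this is the common complement problem. For subspaces of the same finite codimension, a generic complement works; Noethen [6] studies its quality for countable families. With infinitely many samples, dimension counting and genericity are no longer available. Even two subspaces of the same dimension and codimension may have no common complement. Lauzon and Treil [7] characterized the pairs that have one. Pairs in Banach spaces were studied in [8], and the geometry of the set of such pairs in [9]. We know of no earlier criterion for three or more general closed subspaces.

In this paper, we solve the problem for every finite family in a complex Hilbert space. There is no obstruction beyond those of pairs. Moreover, the best noise gain of the family is determined by its worst pair, up to a factor polynomial in the number of devices.

The proof uses Voiculescu's absorption theorem [10], Ball's complex plank theorem [11], and an operator version of Bang's sign-flipping argument [12]. Its main device is a switch built from the unilateral shift. The switch has a kernel for one cluster of devices and none for the others, and this kernel is used to fill the cokernel of that cluster. Absorbing a defect with a shift is the classical Eilenberg swindle. The new point is to do so selectively, with polynomial bounds.

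Section II formulates the problem and reviews the case of one device. Section III states and proves the pairwise criterion. Section IV treats minimum variance, the limits of the criterion, and an example. Section V is the conclusion.

## II. Consistent Sampling with Several Devices

All Hilbert spaces are complex. Let $V_r$ be a closed reconstruction space, and let $V_s^{(1)},\dots,V_s^{(m)}$, $m\ge2$, be closed sampling spaces. As in [5], assume that each $V_r+(V_s^{(i)})^\perp$ is the whole signal space. Put

$$H=V_r,\qquad V_i=V_r\ominus\big(V_r\cap (V_s^{(i)})^\perp\big).$$

From now on, orthogonal complements are taken in $H$. Thus $V_i^\perp$ consists of the signals invisible to device $i$. Every family of closed subspaces $V_i$ arises in this way. We assume $V_i\neq\{0\}$ and write $\Pi_i$ for the orthogonal projection onto $V_i$.

A closed subspace $L$ is *admissible* for $V_i$ if

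$$L\dotplus V_i^\perp=H. \tag{1}$$

Let $P_i$ then be the projection onto $L$ along $V_i^\perp$. The consistent reconstruction in $L$ is obtained by applying $P_i$ to the consistent reconstruction in $V_i$. We call $L$ *common* if it is admissible for every $V_i$.

Let $\xi_i$ be the noise in the reconstruction in $V_i$. It is a separably valued random vector in $V_i$ with mean zero and finite variance. Let $L_i$ be the smallest closed subspace containing $\xi_i$ almost surely. The variance of the reconstruction in $L$ is $J_i[L]=\mathbb E\|P_i\xi_i\|^2$.

**Proposition 1** (cf. [5]): *We have $J_i[L]\ge J_i[V_i]$, with equality if and only if $L\supset L_i$. The supremum of $J_i[L]/J_i[V_i]$ over nonzero noises is $\|P_i\|^2$.*

*Proof:* Since $P_i\xi_i-\xi_i\perp V_i$, we have $J_i[L]=J_i[V_i]+\mathbb E\|P_i\xi_i-\xi_i\|^2$. The last claim follows from $P_i=P_i\Pi_i$. ∎

We therefore define the optimal noise gain

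$$\gamma(V_1,\dots,V_m)=\inf_{L\text{ common}}\ \max_i\|P_i\|, \tag{2}$$

with $\inf\emptyset=\infty$. Its square is the worst-case cost in variance of sharing $L$.

We say that $T$ has *lower bound* $\beta$ if $\|Tx\|\ge\beta\|x\|$ for all $x$ in its domain. The following facts are standard.

**Lemma 1:** *Let $V$ be a nonzero closed subspace with orthogonal projection $\Pi$. When $L$ is admissible for $V$, let $P$ be the projection onto $L$ along $V^\perp$.*

*(a) If $L$ is admissible, orthogonal projection onto $L$ maps $V$ bijectively onto $L$, with lower bound $1/\|P\|$.*

*(b) If a bounded operator $Y:H\to K$ maps $V$ bijectively onto a Hilbert space $K$ with lower bound $\beta>0$, then $L=Y^*K$ is admissible and $\|P\|\le\|Y\|/\beta$.*

*(c) If $L$ is admissible for $V$, and the orthogonal projection $\Pi'$ onto $V'$ satisfies $\|\Pi-\Pi'\|\le h<1/\|P\|$, then $L$ is admissible for $V'$, with $\|P'\|\le(1/\|P\|-h)^{-1}$.*

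*Proof:* (a) The map in question is the adjoint of $\Pi|_L:L\to V$, whose inverse is $P|_V$.

(b) The operator $Y^*((Y|_V)^*)^{-1}\Pi$ is an idempotent with range $L$ and kernel $V^\perp$.

(c) The operator $P+(I-\Pi')(I-P)=I+(\Pi-\Pi')(I-P)$ is invertible, because $\|I-P\|\le\|P\|$. Hence $L+V'^\perp=H$. Also, $\|\Pi'x\|\ge(1/\|P\|-h)\|x\|$ on $L$. ∎

## III. Pairwise Criterion for Consistent Sampling

Our main result is the following.

**Theorem 1:** *Let $V_1,\dots,V_m$ be nonzero closed subspaces of a complex Hilbert space, and let $\kappa=\max_{i\ne j}\gamma(V_i,V_j)$. Then*

$$\kappa\le\gamma(V_1,\dots,V_m)\le(5m)^{11}\kappa. \tag{3}$$

*In particular, a common $L$ exists if and only if it exists for every pair.*

For separable $H$, the gain can be estimated directly from the projections. Call the ordered pair $(i,j)$ *balanced* if $\Pi_j|_{V_i}:V_i\to V_j$ is Fredholm of index zero. Write $\|\cdot\|_e$ for the distance to the compact operators, and put

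$$\delta=\min\{\|(I-\Pi_j)\Pi_i\|_e:\ (i,j)\text{ is not balanced}\}. \tag{4}$$

If all pairs are balanced, put $\delta=1$.

**Theorem 2:** *If, in addition, $H$ is separable, then*

$$1/\delta\le\kappa\le\gamma(V_1,\dots,V_m)\le(5m)^{11}/\delta. \tag{5}$$

*Thus a common $L$ exists if and only if $(i,j)$ is balanced whenever $(I-\Pi_j)\Pi_i$ is compact.*

For $m=2$, the existence criterion is a form of the separable case of [7].

By Lemma 1(b), we need one operator $Y$ that is invertible on every $V_i$. We first show that invertibility up to finitely many dimensions suffices.

### A. Removing finite-dimensional defects

**Lemma 2:** *Let $Y:H\to K$ be bounded and let $\beta>0$. Suppose that each $T_i=Y|_{V_i}:V_i\to K$ is Fredholm of index zero and has lower bound $\beta$ on a subspace of finite codimension. Then there is a finite-rank $F:H\to K$ with $\|F\|\le2\beta$ such that every $(Y+F)|_{V_i}$ is invertible, with lower bound $\beta/(2m)$.*

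*Proof:* Since the index is zero, $T_i=U_i|T_i|$ for a unitary $U_i:V_i\to K$. The spectral projection of $|T_i|$ for $[0,\beta)$ has finite rank, say $n_i$.

Put $\tau=\beta/m$. Consider tuples of finite-rank operators $D_i:V_i\to K$ for which $O_i=U_i+D_i$ is unitary. Set

$$F=\tau\sum_iD_i\Pi_i,\qquad \Phi=2\tau\sum_i\operatorname{Re}\operatorname{tr}(D_i^*T_i)+\|F\|_{HS}^2 ,$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. We have $\|D_i\|\le2$, so $\|F\|\le2\beta$.

Unitarity gives $D_i^*U_i+U_i^*D_i=-D_i^*D_i$. Hence

$$2\operatorname{Re}\operatorname{tr}(D_i^*T_i)=-\operatorname{tr}(D_i^*D_i|T_i|)\le-\beta\|D_i\|_{HS}^2+4\beta n_i .$$

Also, $\|F\|_{HS}^2\le\tau\beta\sum_i\|D_i\|_{HS}^2$. Therefore $\Phi$ is bounded above. Choose a tuple whose value is within $2\tau^2$ of the supremum.

For a unit vector $x\in V_i$, replace $O_i$ by $O_i(I-2xx^*)$. This changes $\Phi$ by

$$4\tau^2-4\tau\operatorname{Re}\langle (Y+F)x,O_ix\rangle .$$

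The change is at most $2\tau^2$, so $\|(Y+F)x\|\ge\tau/2$. Finally, $(Y+F)|_{V_i}$ has index zero, so it is invertible. ∎

In Subsections B–D, we assume that $H$ is separable and $\delta>0$, and we prove the upper bound in (5).

If some $V_i$ has finite dimension $N$, then every $(i,j)$ is balanced, so all the dimensions equal $N$. Lemma 2 with $Y=0$, $K=\mathbb C^N$ and $\beta=1$ then gives $\gamma\le4m$. We may therefore assume that every $V_i$ is infinite-dimensional.

### B. Groups and clusters

Fix the constants

$$\theta=\min\Big\{\delta,\frac1{2m}\Big\},\quad \lambda=\frac1{200m^4},\quad g=\frac{\lambda\theta}{5m},\quad r=\frac{g}{32m^3},\quad \varepsilon=\frac{r}{12\sqrt m}. \tag{6}$$

Consider the unital C\*-algebra generated by the images of the $\Pi_t$ in the Calkin algebra. Represent it faithfully and unitally on a separable Hilbert space $G$. Let $q_t$ be the image of $\Pi_t$, and let $W_t=q_tG$. Then $W_t\ne\{0\}$ and

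$$\|(I-q_t)q_s\|=\|(I-\Pi_t)\Pi_s\|_e\ge\min\{\delta,\|q_s-q_t\|\}. \tag{7}$$

To see the inequality, suppose that the left side is less than $\delta$. Then $(s,t)$ is balanced, so $q_t|_{W_s}:W_s\to W_t$ is invertible. It therefore has the same best lower bound as its adjoint $q_s|_{W_t}$. Thus $\|(I-q_t)q_s\|=\|(I-q_s)q_t\|$, and $\|q_s-q_t\|$ is the maximum of these two numbers.

Join $s$ and $t$ if $\|q_s-q_t\|<1/(2m)$. Call the connected components *groups*. By (7),

$$\|(I-q_t)q_s\|\ge\theta\quad\text{if $s,t$ lie in different groups}. \tag{8}$$

We now make some choices separately in each group. Fix a member $a$. Every member $t$ satisfies $\|q_t-q_a\|<1/2$. Hence

$$W_t=\{u+A_tu:u\in W_a\},\qquad A_t:W_a\to W_a^\perp,\qquad\|A_t\|\le1/\sqrt3 .$$

For members $s,t$, we have $\|q_s-q_t\|\le\|A_s-A_t\|$.

Ball's theorem [11] states that, for vectors $y_1,\dots,y_n$ in a nonzero complex Hilbert space, some unit vector $e$ satisfies $|\langle e,y_k\rangle|\ge\|y_k\|/\sqrt n$ for all $k$. Given operators $T_1,\dots,T_n$, apply it to $y_k=T_k^*x_k$, where $\|x_k\|\le1$ and $\|y_k\|\ge\|T_k\|/\sqrt2$. This gives $\|T_ke\|\ge\|T_k\|/\sqrt{2n}$.

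Use this on $W_a$ for the following operators:

- $A_s-A_t$, for each unordered pair of members;
- $(I-q_t)(I+A_s)$, for each member $s$ and nonmember $t$.

There are at most $m(m-1)/2$ of them. Those of the second kind have norm at least $\theta$, by (8). We obtain a unit vector $e\in W_a$ with $\|(A_s-A_t)e\|\ge\|A_s-A_t\|/m$ for members $s,t$, and

$$\|(I-q_t)(e+A_se)\|\ge\theta/m\quad\text{for a member $s$ and a nonmember $t$}. \tag{9}$$

Apply Ball's theorem again, to the vectors $(A_s-A_t)e$. It gives $f\in W_a^\perp$ with $\|f\|\le1$ such that the numbers $z_t=\langle A_te,f\rangle$ satisfy

$$\|A_s-A_t\|\le m^2|z_s-z_t|,\qquad |z_t|\le1/\sqrt3. \tag{10}$$

If $W_a^\perp=\{0\}$, take $f=0$.

Draw a closed disc of radius $r$ about $z_t$ for each member $t$. Whenever two discs meet, replace them by a disc containing both, whose radius is the sum of their radii. This process ends with disjoint discs.

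The members whose points lie in one final disc form a *cluster* $c$. Denote the center and radius of that disc by $\zeta_c$ and $\rho_c$. Then $r\le\rho_c\le mr$, and

$$|z_t-\zeta_c|\le\rho_c-r\ \ (t\in c),\qquad |z_t-\zeta_c|\ge\rho_c+r\ \ (t\text{ in the same group},\ t\notin c). \tag{11}$$

Choose a *leader* $b\in c$. By (10),

$$\|q_t-q_b\|\le\|A_t-A_b\|\le2m^3r=g/16\qquad(t\in c). \tag{12}$$

There are at most $m$ clusters in all.

### C. A switch for each cluster

Let $M=\ell^2$, and let $E$ be the space of square-summable sequences $(\eta_0,\eta_1,\dots)$ in $M$. Let $S$ be the right shift on $E$. Operators on subspaces of $G$ will also denote their tensor products with $I_E$, and $f^*$ denotes the functional $\langle\cdot,f\rangle$.

Fix a cluster $c$ with leader $b$, and use $a,e,f,A_t$ from its group. Decompose $x\in G\otimes E$ as

$$x=u+v,\qquad u=e\otimes\eta+u',$$

where $v\in W_a^\perp\otimes E$, $\eta\in E$ and $u'\in(W_a\ominus\mathbb Ce)\otimes E$. Put $Z_c=\zeta_c+\rho_cS^*$, and define

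$$Y_c'x=e\otimes(f^*v-Z_c\eta)+u',\qquad Y_c''x=\lambda(v-A_bu),\qquad B_cx=\eta_0 .$$

Let $Y_c=Y_c'+Y_c''$. Since $\|Z_c\|\le1/\sqrt3+2mr\le1$, we have $\|Y_c\|\le2$.

**Lemma 3:** *The following hold, with the estimates valid for all $x\in W_t\otimes E$.*

*(a) If $t$ is outside the group of $c$, then $\|Y_cx\|\ge g\|x\|$.*

*(b) If $t$ is in that group but not in $c$, then $Y_c'$ maps $W_t\otimes E$ bijectively onto $W_a\otimes E$, and*

$$\|x\|\le(3/r)\|Y_c'x\|,\qquad\|Y_c''x\|\le\tfrac14\|Y_c'x\|.$$

*(c) If $t\in c$, then $x\mapsto(Y_c'x,\varepsilon B_cx)$ maps $W_t\otimes E$ bijectively onto $(W_a\otimes E)\oplus M$. If $\nu$ is the norm of the image of $x$, then*

$$\|x\|\le(24m/r)\nu,\qquad\|Y_c''x\|\le\tfrac14\nu .$$

*Proof:* (a) Put $e_b=e+A_be$. Then

$$x-e_b\otimes\eta=u'+A_bu'+(v-A_bu).$$

The norm of this vector is at most $(2+1/\lambda)\|Y_cx\|\le(2/\lambda)\|Y_cx\|$. Apply $I-q_t$, which annihilates $x$. By (9), $\|\eta\|\le\frac{2m}{\lambda\theta}\|Y_cx\|$. Since $\|e_b\|\le2$,

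$$\|x\|\le\frac2\lambda\Big(1+\frac{2m}\theta\Big)\|Y_cx\|\le\frac1g\|Y_cx\|.$$

In cases (b) and (c), we have $v=A_tu$. Thus $\|x\|^2\le\frac43\|u\|^2$ and $Y_c''x=\lambda(A_t-A_b)u$. Write $y\in W_a\otimes E$ as $e\otimes y_1+y'$, in the same way as $u$. The equation $Y_c'x=y$ means

$$u'=y',\qquad(z_t-Z_c)\eta=h,\qquad\text{where } h=y_1-f^*A_ty'. \tag{13}$$

Note that $\|h\|\le\sqrt2\|y\|$.

(b) Put $d=|z_t-\zeta_c|-\rho_c\ge r$. By the Neumann series, $z_t-Z_c$ has an inverse of norm at most $1/d$. So (13) has a unique solution. Since $d\le|z_t-z_b|\le2/\sqrt3$,

$$\|x\|^2\le\tfrac43(2/d^2+1)\|y\|^2\le9\|y\|^2/d^2 .$$

Also, $|z_t-z_b|\le d+2\rho_c\le3md$. Hence (10) gives $\|Y_c''x\|\le9\lambda m^3\|y\|\le\frac14\|y\|$.

(c) Put $w=(z_t-\zeta_c)/\rho_c$. By (11), $1-|w|\ge r/\rho_c\ge1/m$. We have

$$z_t-Z_c=-\rho_cS^*(I-wS),$$

and $I-wS$ does not change the zeroth entry of a sequence. Therefore (13), together with $\varepsilon\eta_0=y_0$, has the unique solution

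$$\eta=-\rho_c^{-1}(I-wS)^{-1}Sh+\varepsilon^{-1}(y_0,wy_0,w^2y_0,\dots).$$

With $\nu^2=\|y\|^2+\|y_0\|^2$, it follows that

$$\|\eta\|\le\frac{\sqrt2\|y\|}r+\frac{\sqrt m\|y_0\|}\varepsilon\le\frac{\sqrt{m+2}}\varepsilon\,\nu .$$

Thus $\|x\|^2\le\frac43(m+3)\nu^2/\varepsilon^2\le4m\nu^2/\varepsilon^2$, which is the first estimate. By (12), $\|Y_c''x\|\le48\lambda m^4\nu\le\frac14\nu$. ∎

### D. Assembling the switches

Give each cluster its own copy of $G\otimes E$, and set

$$\hat H=H\oplus\bigoplus_c(G\otimes E),\qquad \hat V_t=V_t\oplus\bigoplus_c(W_t\otimes E).$$

We use Voiculescu's theorem [10] in the following form. Let $\mathcal A$ be a separable C\*-algebra of operators on a separable infinite-dimensional space $H$, containing $I$. Let $\pi$ be a unital representation of $\mathcal A$ on a separable space, vanishing on the compact operators in $\mathcal A$. Then there are unitaries $\Omega_n$ such that $\|\Omega_nA\Omega_n^*-A\oplus\pi(A)\|\to0$ for every $A\in\mathcal A$.

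Consequently, unitary images of the family $(V_t)$ approximate $(\hat V_t)$ arbitrarily well. Lemma 1(c) gives

$$\gamma(V_1,\dots,V_m)\le\gamma(\hat V_1,\dots,\hat V_m). \tag{14}$$

Put $K=\hat H\oplus M$. Write $c'\sim c$ if the two clusters belong to the same group. For a cluster $c$ with leader $b$, whose group has the chosen member $a$, define

$$R_c=V_b\oplus\bigoplus_{c'\sim c}(W_a\otimes E)\oplus\bigoplus_{c'\not\sim c}Y_{c'}(W_b\otimes E)\ \subset\hat H .$$

Each summand is placed in the corresponding summand of $\hat H$. By Lemma 3(a), $R_c$ is closed. The space $K\ominus R_c$ is separable and contains $M$. Hence there is an isometry $X_c$ of $M$ onto $K\ominus R_c$.

For $x=(x_0,(x_c)_c)\in\hat H$, define

$$Yx=\big(x_0,(Y_cx_c)_c\big)+\varepsilon\sum_cX_cB_cx_c\ \in K. \tag{15}$$

Then $\|Y\|\le2+\varepsilon\sqrt m\le3$.

Fix $t$, and let $c$ be its cluster, with leader $b$. We compare $Y|_{\hat V_t}$ with the operator $T:\hat V_t\to K$ whose blocks are as follows.

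| Component | Value of $T$ | Target space |
|---|---|---|
| $x_0$ | $\Pi_bx_0$ | $V_b$ |
| $x_c$ | $Y_c'x_c+\varepsilon X_cB_cx_c$ | $(W_a\otimes E)\oplus(K\ominus R_c)$ |
| $x_{c'}$, with $c'\sim c$, $c'\ne c$ | $Y_{c'}'x_{c'}$ | $W_a\otimes E$ |
| $x_{c'}$, with $c'\not\sim c$ | $Y_{c'}q_bx_{c'}$ | $Y_{c'}(W_b\otimes E)$ |

The target spaces are mutually orthogonal, and their sum is $K$.

For the first block, (7) and (12) give $\|(I-\Pi_b)\Pi_t\|_e\le g/16<\min\{\delta,1/5\}$. Hence this block is Fredholm of index zero. Moreover, on a closed subspace $V_t'\subset V_t$ of finite codimension,

$$\|x_0-\Pi_bx_0\|\le\tfrac15\|x_0\|\le\tfrac14\|\Pi_bx_0\|.$$

The blocks in the second and third rows are invertible by Lemma 3.

In the last row, (12) shows that $q_b$ maps $W_t$ bijectively onto $W_b$ with lower bound $1/2$. By Lemma 3(a), the block is invertible with lower bound $g/2\ge r/3$. Also,

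$$\|Y_{c'}x_{c'}-Tx_{c'}\|\le2(g/16)\|x_{c'}\|\le\tfrac14\|Tx_{c'}\|.$$

Thus $T$ is Fredholm of index zero. Now let $x\in\hat V_t$ with $x_0\in V_t'$. The block estimates give $\|Tx\|\ge r\|x\|/(24m)$.

The difference $Yx-Tx$ has two parts. The first consists of the errors in the individual blocks, namely those just estimated and the terms $Y''_{c'}x_{c'}$ for $c'\sim c$. They lie in distinct summands of $\hat H$, so their total norm is at most $\frac14\|Tx\|$. The second part satisfies

$$\Big\|\varepsilon\sum_{c'\ne c}X_{c'}B_{c'}x_{c'}\Big\|\le\frac{3\varepsilon}r\sum_{c'\ne c}\|Tx_{c'}\|\le\frac{3\varepsilon\sqrt m}r\|Tx\|=\tfrac14\|Tx\|.$$

Hence $\|Yx-Tx\|\le\frac12\|Tx\|$ on a subspace of finite codimension in $\hat V_t$.

Every operator on the segment from $T$ to $Y|_{\hat V_t}$ therefore has lower bound $\beta=r/(48m)$ on that subspace. These operators are semi-Fredholm, so their index is constant along the segment. It follows that $Y|_{\hat V_t}$ is Fredholm of index zero.

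This holds for every $t$, so Lemma 2 applies. It gives $Y+F$ of norm at most $4$, invertible on every $\hat V_t$ with lower bound $\beta/(2m)$. By Lemma 1(b), (14), and $1/\theta\le2m/\delta$,

$$\gamma(V_1,\dots,V_m)\le\frac{384m^2}{r}=\frac{384\cdot32000\,m^{10}}\theta<\frac{(5m)^{11}}\delta. \tag{16}$$

### E. Proofs of the theorems

*Proof of Theorem 2:* It remains to prove $1/\delta\le\kappa$. Suppose that $L$ is admissible for $V_i$ and $V_j$, with both projection norms at most $k$. Let $Y:H\to L$ be the orthogonal projection. By Lemma 1(a), $Y|_{V_i}$ and $Y|_{V_j}$ are invertible with lower bound $1/k$. We have

$$(Y|_{V_j})(\Pi_j|_{V_i})=Y|_{V_i}-Y(I-\Pi_j)|_{V_i}.$$

If $\|(I-\Pi_j)\Pi_i\|_e<1/k$, the right side is Fredholm of index zero, so $(i,j)$ is balanced. Since also $\kappa\ge1$, we get $\delta\ge1/\kappa$. ∎

*Proof of Theorem 1:* The left inequality is immediate. Suppose that $\kappa<k<\infty$. For each pair, choose an admissible $L_{ij}$ with both projection norms at most $k$.

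Decompose $H$ into an orthogonal sum of separable subspaces $H_\alpha$ that reduce all the orthogonal projections onto the $V_i$ and the $L_{ij}$. The oblique projections onto the $L_{ij}$ respect this decomposition. Thus, in each $H_\alpha$, every pair can be served with gain at most $k$.

If one $V_i\cap H_\alpha$ is zero, then all of them are, and we take $L_\alpha=\{0\}$. Otherwise, Theorem 2 applies. The bounds proved above are strict, so there is a common $L_\alpha$ with projection norms at most $(5m)^{11}k$. Since this bound is uniform in $\alpha$, the subspace $\bigoplus_\alpha L_\alpha$ is common, with the same bound. Let $k\downarrow\kappa$. ∎

## IV. Minimum Variance Sampling with a Common Subspace

By Proposition 1, the minimum variance subspace of one device is usually far from unique. For noise of finite rank, this freedom can remove the cost of sharing altogether.

**Theorem 3:** *Suppose that the noise subspaces $L_1,\dots,L_m$ are finite-dimensional, and put $L_0=L_1+\dots+L_m$. A common $L$ with $J_i[L]=J_i[V_i]$ for all $i$ exists if and only if every pair $V_i,V_j$ has a common admissible subspace and $L_0\cap V_i^\perp=\{0\}$ for all $i$.*

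*Proof:* By Proposition 1, we need a common $L\supset L_0$. This proves necessity.

Conversely, Theorem 1 gives some common $\tilde L$, with projections $P_i$. The subspaces $P_iL_0\subset\tilde L$ all have dimension $n=\dim L_0$. If $n=0$, we are done. Otherwise, Lemma 2 with $Y=0$ gives an operator $F:\tilde L\to\mathbb C^n$ that is bijective on each $P_iL_0$. Then $L=\ker F+L_0$ is closed, and every $P_i$ maps it bijectively onto $\tilde L$. Hence $L$ is a complement of $\ker P_i=V_i^\perp$. ∎

For general noise there is a real cost. The next result also shows how far the pairwise criterion extends to infinite families. We measure the distance between subspaces by the norm of the difference of their orthogonal projections.

**Theorem 4:**

*(a) For every $m\ge2$ and $0<\delta<1$, there is a family with $1/\delta\le\kappa\le10^{11}/\delta$ and $\gamma(V_1,\dots,V_m)\ge\sqrt{m-1}/\delta$.*

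*(b) There is a countable family in which every pair has a common $L$, but the whole family has none.*

*(c) The pairwise criterion holds for every compact family of nonzero closed subspaces with upper box dimension less than $1/11$. It fails for some compact family of dimension $2$.*

*Proof:* (a) Let $H=\mathbb Ce\oplus H_1\oplus\dots\oplus H_m$, where $e$ is a unit vector. Let $\iota_i:\ell^2\to H_i$ be unitaries. Put

$$V_m=\mathbb Ce\oplus H_m,\qquad V_i=\{\sqrt{1-\delta^2}\,\iota_mx+\delta\,\iota_ix:x\in\ell^2\}\quad(i<m).$$

The unbalanced pairs are $(i,m)$ and $(m,i)$ with $i<m$. For each of them, the essential norm in (4) equals $\delta$. Theorem 2, applied to pairs, gives the bounds on $\kappa$.

Let $L$ be common, with all projection norms at most $k$. Write $u=P_me=e+\sum_{i<m}u_i$, with $u_i\in H_i$. For $i<m$, we have $u=P_i\Pi_iu$ and $\|\Pi_iu\|=\delta\|u_i\|$. Hence $\|u\|\le k\delta\|u_i\|$. Squaring and summing gives $m-1\le k^2\delta^2$.

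(b) In $\mathbb C^3\otimes\ell^2$, let

$$V_0=\operatorname{span}\{e_1,e_2\}\otimes\ell^2,\qquad V_n=\operatorname{span}\{e_1+e_3/n\}\otimes\ell^2\quad(n\ge1).$$

For $i\ne j$, the operator $(I-\Pi_j)\Pi_i$ is a nonzero matrix tensored with $I$, so it is not compact. By Theorem 2, every pair has a common $L$.

If $L$ is admissible for $V_0$, Lemma 1(c) makes it admissible for $V_n'=\operatorname{span}\{e_1+e_3/n,e_2\}\otimes\ell^2$ when $n$ is large. Since $V_n'^\perp\subsetneq V_n^\perp$, it cannot also be admissible for $V_n$.

(c) Suppose that every pair has a common $L$. By Lemma 1(c) and compactness, the gains of pairs are bounded. For some $d<1/11$, the family has $h$-nets of size $O(h^{-d})$ as $h\to0$. Theorem 1 serves such a net with gain $O(h^{-11d})=o(1/h)$. For small $h$, Lemma 1(c) shows that the same $L$ serves the whole family.

For the counterexample, take all lines in $\mathbb C^2$. Every pair has a common $L$, but no line $L$ is admissible for $L^\perp$. ∎

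For periodic samplers, the criterion takes a particularly simple form.

**Corollary 1:** *Let $H$ be separable, and let $U$ be a unitary on $H$ with $U^n\to0$ weakly. Suppose that $UV_i=V_i$ for $i=1,\dots,m$. Then a common $L$ exists if and only if no $V_i$ is a proper subspace of another.*

*Proof:* The operator $C=(I-\Pi_j)\Pi_i$ commutes with $U$. If it is compact, then $\|Cx\|=\|CU^nx\|\to0$, so $V_i\subset V_j$. Such a pair is balanced exactly when $V_i=V_j$. Apply Theorem 2. ∎

As an example, let $H=L^2(\mathbb R)$. Let device $i$ record the averages over the intervals $[n/N_i,(n+1)/N_i)$, $n\in\mathbb Z$, where the rates $N_i$ are distinct positive integers. Then $V_i$ consists of the functions constant on these intervals. It is invariant under translation by one second, and $V_i\subset V_j$ exactly when $N_i$ divides $N_j$.

Hence one subspace $L$ gives unique, stable and consistent reconstructions at each of the rates 32, 44.1 and 48 kHz. No subspace does so for both 48 and 96 kHz. The corollary does not assert that $L$ is shift-invariant.

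## V. Conclusion

We showed that finitely many sampling devices on a complex Hilbert space can share a reconstruction subspace exactly when every two of them can. The optimal noise gain is within a factor $(5m)^{11}$ of that of the worst pair. In separable spaces, it is determined up to the same factor by the number $\delta$ in (4). For noise of finite rank, we characterized when sharing costs no variance.

We have not determined the best exponent of $m$ in (3), which lies between $1/2$ and $11$. Likewise, the critical box dimension for compact families is only located between $1/11$ and $2$.
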